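# Revocable Collaboration as a Mechanism Against Gaming and Collusion in Strategic Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In strategic classification, a decision maker publishes a rule, and agents respond by improving their true attributes or by gaming their features. When gaming is cheaper, the rule alone cannot induce improvement. Jin, Huang and Liu proposed collaboration as a remedy: each agent takes up to $D$ partners, and its feature gains $\alpha$ times their true attributes. Their mechanism assumes that participants cannot game. We show that this ban can be lifted if agents see their partners' attributes and settle their links after effort is spent. When anyone may work with anyone, for every $\alpha>0$ and $D\ge2$ we give a randomized classifier under which, in every equilibrium, each agent but one is classified correctly with probability at least $1-\delta$. If no agent is indifferent about qualifying and $\delta$ is small enough, then nobody games, these agents improve exactly as under perfect verification, and no coalition of any size has a profitable pure deviation without side payments. We also solve the decision maker's minimax problem on an arbitrary acquaintance graph, for collusion-proof classifiers that treat each connected component of the network separately. As gaming becomes free, the optimal expected number of errors tends to $\varphi/2$, where $\varphi$ is the fewest trees in a spanning forest of maximum degree at most $D$. Finally, we prove impossibility results for all classifiers when $\alpha=0$, when links are fixed before effort and $\alpha D<1$, and when agents can pay one another.**

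## I. INTRODUCTION

Strategic classification concerns a decision maker who commits to a rule and agents who then adapt to it [2]. An agent may *improve*, which changes its true qualification, or *game*, which changes only what the rule sees. The central obstacle is that no rule induces improvement when gaming produces the same features more cheaply [3], [4].

Earlier work avoids this obstacle by adding an instrument, such as subsidies [4] or audits [5], [6]. Repeated promotion and relegation also works, provided the ratio of gaming cost to improvement cost exceeds a constant set by discounting and skill retention [7]. In [8]–[10], agents interact through a given graph or through their costs. Our starting point is the mechanism of Jin, Huang and Liu [1], which uses no money. Agents choose collaborators by mutual agreement, and each benefits from its collaborators' true attributes. However, participants are restricted to improvement by assumption, and the equilibrium is selected by tie-breaking rules. It is therefore left open whether collaboration can itself stop gaming, and how well the decision maker can do with it.

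We address both questions. The idea is that a link moves one agent's *true* attribute into another agent's feature. Suppose the classifier deducts from that feature what a barely qualified partner would contribute. Keeping the link is then a bet that the partner is qualified. The bet is settled although the decision maker never learns the truth, and the partner's gaming cannot affect it. Its stake can be too small to be worth gaming for, while the link decides the partner's entire outcome.

As an example, let each member of a laboratory be assigned to a more senior member, who may decline a joint project after seeing the junior's real preparation. The junior is judged almost entirely on whether the project goes ahead. The senior is judged very slightly on his or her own output, net of a fixed allowance per partner.

Several ingredients come from elsewhere. Making agents bear the consequences of their choice of partner is the principle of group lending [11], [12]. Creating strict incentives on an event of small probability comes from virtual implementation [13]. Counting only endorsements from earlier agents appears in [14], and trees of evaluators appear in [15]. Peer information is also the subject of a large literature [16]. Impartial mechanisms [14], [17], [18] leave an agent indifferent among its reports, while [19] obtains full implementation when lies are limited. The general results of [13], [20] use message games and concern unilateral deviations. Our mechanism collects no reports, leaves gaming unbounded, induces hidden effort, and resists coalitions of every size.

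Our main contributions are as follows. They assume that agents observe their partners' attributes and settle links after acting.

1) For any $\alpha>0$, we construct a randomized classifier that is nearly exact in every equilibrium on all but $\varphi$ agents. In the setting of [1] with $D\ge 2$, $\varphi=1$. When costs are bounded away from zero and no agent is nearly indifferent about qualifying, it reproduces the actions taken under perfect verification for those agents and is immune to pure coalitional deviations (Sec. III).

2) We show that $\varphi$ is the exact price of collusion for classifiers that treat components separately. As gaming becomes free, the minimax number of errors tends to $\varphi/2$, and at most $N-\varphi$ of the $N$ agents can be made to improve. When $\varphi=1$, both bounds hold for all classifiers (Sec. IV-A).

3) We show that the spillover and the absence of side payments are necessary, and so is the right to withdraw from a link when $\alpha D<1$ (Sec. IV-C).

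## II. PROBLEM FORMULATION

### A. Conventional Strategic Interactions (CO)

We use the scalar form of the model, obtained in [1, Sec. III-A] by projecting on the direction that determines qualification. Agent $i\in[N]$ has an **endowment** $x_i\ge0$. It chooses **improvement** $a_i\ge0$ and **gaming** $b_i\ge0$ at unit costs $c_i>0$ and $g_i>0$. Its **post-response attribute** is $y_i:=x_i+a_i$, and it is **qualified** if $y_i\ge\tau$, where $\tau>0$. If it is accepted with probability $p_i$, its utility is

$$u_i:=p_i-c_ia_i-g_ib_i. \tag{1}$$

The decision maker does not know the **profile** $(x_i,c_i,g_i)_{i\in[N]}$. In the conventional setting it sees only $y_i+b_i$, so an agent with $g_i<c_i$ never improves.

Our benchmark is a decision maker who sees $y_i$ and accepts exactly the qualified agents. Write $t^+:=\max\{t,0\}$, and let

$$k_i:=c_i(\tau-x_i)^+$$

be the cost of qualifying. The **verified action** is the best response to this benchmark. It has $b_i=0$, with $a_i=(\tau-x_i)^+$ if $k_i<1$ and $a_i=0$ otherwise.

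### B. Augmented Strategic Interactions (AU)

A collaboration mechanism has a strength $\alpha>0$ and a degree cap $D\ge1$. An **acquaintance graph** $H$ on $[N]$, known to the decision maker, lists the pairs that are able to collaborate. In [1], $H$ is complete. A **network** is a spanning subgraph $G$ of $H$ with maximum degree at most $D$. With $\mathscr N_i$ the set of neighbors of $i$ in $G$, the **observable feature** is

$$z_i:=y_i+\alpha\sum_{j\in\mathscr N_i}y_j+b_i. \tag{2}$$

This is Eq. (8) of [1] with gaming restored.

A **classifier** $f$ maps $(z,G)$ to acceptance probabilities $p_i=f_i(z,G)$. It is **local** if $f_i$ depends only on the connected component of $G$ containing $i$, that is, on its members, their links and their features.

After $f$ is published, the agents play a second stage with complete information, in two steps. First they choose their actions $(a_i,b_i)$ simultaneously. Then, having seen the actions, each names at most $D$ acquaintances, and two agents are linked if they name each other. A collaboration can thus be called off after effort is seen. This differs from [1], where efforts form an equilibrium for a given network.

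*Definition 1:* Given the actions, a network is **stable** if (i) no agent strictly gains by dropping some of its links, and (ii) no two unlinked acquaintances, each with fewer than $D$ links, both strictly gain by linking.

This is a form of pairwise stability [21], and it plays the role of mutual agreement in [1].

*Definition 2:* An **equilibrium** is a subgame perfect equilibrium, with possibly mixed actions and pure naming rules, whose network is stable after every action profile. A pure equilibrium is **collusion-proof** if no set of agents has a joint pure deviation, in actions and naming rules, that makes all of its members strictly better off.

The second notion is strong equilibrium [22] in pure strategies. Coalitions may have any size and their agreements are binding, but they cannot transfer utility.

The following assumption is used only where stated. Its parameters $\varepsilon>0$ and $\mu\in(0,1]$ may be arbitrarily small.

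*Assumption 1:* For all $i$, $\min\{c_i,g_i\}\ge\varepsilon$ and $|k_i-1|\ge\mu$.

It places no bound on $c_i/g_i$. Every profile in which no $k_i$ equals $1$ satisfies it for some $\varepsilon$ and $\mu$.

### C. The Mentoring Classifier

*Definition 3:* $\varphi=\varphi(H,D)$ is the smallest number of connected components of a network, counting isolated agents.

Deleting edges from cycles shows that some forest $T$ attains this minimum. Choose a **root** in each of its $\varphi$ trees. The parent $m(i)$ of a non-root agent $i$ is its **mentor**, and the children of $i$ form its set $J_i$ of **juniors**. Define

$$s_i:=z_i-\alpha\tau|\mathscr N_i|=y_i+b_i+\alpha\sum_{j\in\mathscr N_i}(y_j-\tau). \tag{3}$$

For a non-root, let $L_i:=1$ if $i$ is linked to its mentor and $L_i:=0$ otherwise. For a root, let $L_i:=1/2$.

Fix $\delta\in(0,1/2)$ and a strictly increasing, 1-Lipschitz function $\sigma:\mathbb R\to(0,1)$, such as the logistic function. The **mentoring classifier** rejects an agent that has a link outside $T$, and otherwise sets

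$$f_i(z,G):=(1-\delta)L_i+\delta\,\sigma(s_i). \tag{4}$$

It reads only the agent's own feature and links, so it is local. It uses no prior on the profile.

## III. SECOND-STAGE EQUILIBRIUM ANALYSIS

In this section we solve the agents' game under the mentoring classifier, working backward from the links. All proofs are in the Appendix.

### A. Equilibrium Graphs with Fixed Actions

Let $\nu$ be the rule by which an agent names its mentor, if it has one, and its qualified juniors.

*Lemma 3.1:* Fix any actions. Every stable network is contained in $T$. In it, a non-root $j$ is linked to its mentor if $y_j>\tau$, and is not if $y_j<\tau$. Moreover, $\nu$ is a best response to any names chosen by the others, and the network formed when all use $\nu$ is stable.

Gaming does not appear in this description. A mentor prefers a qualified junior to no junior, and no junior to an unqualified one, however much either has gamed. This is true even of a mentor who is itself unqualified, so one rejection does not spread down the tree.

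### B. Second-Stage Equilibrium

*Theorem 3.2:* Fix any $\alpha>0$ and any profile. In every equilibrium of the mentoring classifier, the following hold almost surely for each non-root $i$.

1) (Decision Outcome) $L_i=\mathbf 1_{\{y_i\ge\tau\}}$. Hence $i$ is misclassified with probability less than $\delta$.

2) (Qualification) Agent $i$ is qualified if $k_i\le1-2\delta$, and unqualified if $k_i\ge1$.

3) (Equilibrium Action) If $\delta<\min\{c_i,g_i\}$, then $b_i=0$. In that case $a_i=(\tau-x_i)^+$ if $i$ is qualified, and $a_i=0$ otherwise.

If $\delta<\min\{c_i,g_i\}$ for all agents, then an equilibrium exists, and roots take no action in any equilibrium.

No tie-breaking rule is imposed, and part 1 does not require the decision maker to know how cheap gaming is.

Feature noise does no harm. Suppose a term $\xi_i$, independent of all choices, is added to $z_i$ after the links are settled. This replaces $\sigma$ by $s\mapsto\mathbb E\,\sigma(s+\xi_i)$, which has the same three properties. The proofs for this section allow a different $\sigma$ for each agent, so they hold for any noise distribution.

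The theorem also bounds the objective of [1]. There, types are i.i.d. and an agent's label is $1$ with probability $l(y_i)$. The decision maker's utility $U_{AU}$ is its average accuracy on the labels minus a cost of $2\varsigma\alpha^2$ per link. Let $U_V$ be the accuracy of the benchmark. Let $\eta(\delta)$ be the probability that $1-2\delta<k_i<1$ or $\min\{c_i,g_i\}\le\delta$.

*Corollary 3.3:* If an equilibrium of the mentoring classifier is played at each profile, then

$$U_{AU}\ge U_V-\varphi/N-\delta-\eta(\delta)-2\varsigma\alpha^2N.$$

For every type distribution, the last three terms vanish as $\delta,\alpha\to0$.

### C. Coalitions

Agents can do each other favors even without money. A mentor can keep an unqualified junior, which is worth almost $1$ to the junior and costs the mentor less than $\delta$. An agent can also reward its neighbors by improving more than it needs to. The next theorem shows that no combination of these favors pays.

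*Theorem 3.4:* Suppose Assumption 1 holds and

$$\delta<\min\Big\{\frac\mu2,\ \frac{\varepsilon}{1+\alpha D}\Big\}. \tag{5}$$

Then all equilibria of the mentoring classifier have the same outcome. Every non-root takes its verified action and is linked to its mentor exactly when qualified, and roots take no action.

These actions together with $\nu$ form a collusion-proof equilibrium. More strongly, no coalition has a pure deviation that benefits one of its members without harming another.

The reason is that the only valuable favor flows down the tree. The most senior agent who keeps an unqualified junior must be repaid through extra improvement, which costs its provider more than it is worth to the neighbors.

## IV. FIRST-STAGE DESIGN

### A. The Price of Collusion

The mentoring classifier decides on each root essentially by a coin toss. Against unilateral deviations this can be avoided. If $H$ has a Hamiltonian cycle and $D\ge2$, each agent can mentor the next, and the proofs of Lemma 3.1 and Theorem 3.2 apply with no root at all. Against coalitions the loss is unavoidable.

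The **error** of an outcome is the expected number of misclassified agents,

$$\mathrm{Err}:=\mathbb E\sum_{i}\big|p_i-\mathbf 1_{\{y_i\ge\tau\}}\big|.$$

Fix $\varepsilon$ and $\mu$. Call a classifier collusion-proof if it has a collusion-proof equilibrium at every profile satisfying Assumption 1. Its **worst-case error** is the supremum of $\mathrm{Err}$ over these profiles and all their equilibria. Let $V$ be the infimum of the worst-case error over local collusion-proof classifiers.

*Theorem 4.1:* For every $H$, $D$ and $\alpha>0$:

1) (Accuracy)
$$\big(1-\varepsilon(1+\alpha D)\tau\big)\frac\varphi2\ \le\ V\ \le\ \frac\varphi2. \tag{6}$$

2) (Improvement) Suppose $c_i>(1+\alpha D)g_i$ for all $i$. In any collusion-proof equilibrium of a local classifier, at most $N-\varphi$ agents improve. Under the conditions of Theorem 3.4, the mentoring classifier attains this number whenever $0<k_i<1$ for all $i$.

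3) (General Classifiers) Without locality, the lower bound in 1) and the upper bound in 2) hold with $\varphi$ replaced by $1$.

The lower bound holds even if the decision maker chooses among the collusion-proof equilibria. A whole component can counterfeit its own features, so each component must contain an agent who has nothing to gain from doing so. The best design is therefore the one with the fewest components.

### B. Two Examples

*Example 1 (Unrestricted Collaboration):* Let $H$ be complete, as in [1]. If $D=1$, then $\varphi=\lceil N/2\rceil$, and as $\varepsilon\to0$ every local collusion-proof classifier has worst-case error about $N/4$ or more. If $D\ge2$, a path gives $\varphi=1$. The minimax error over *all* collusion-proof classifiers then tends to $1/2$, whatever $N$ is. A larger $D$ or $\alpha$ does not change this limit.

*Example 2 (Closed Teams):* Let $H$ consist of disjoint cliques of size $D+1$, the structure singled out in [1, Sec. III-C]. Then $\varphi=N/(D+1)$. Confining collaboration to closed teams therefore costs a local classifier a number of errors linear in $N$.

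For $D=2$, deciding whether $\varphi=1$ is the Hamiltonian path problem, so the optimal design is NP-hard to find. One extra collaboration slot removes the difficulty. Singh and Lau [23] give a polynomial algorithm that, given edge costs and feasible degree bounds, returns a spanning tree of at most the optimal cost that exceeds each bound by at most one.

Add to $H$ a vertex of unrestricted degree, joined to every agent at cost $1$. Give the edges of $H$ cost $0$, and bound the agents' degrees by $D\ge2$. Attaching the new vertex to an agent of degree at most one in each tree of $T$ gives a feasible tree of cost $\varphi$. Deleting the new vertex from the algorithm's output thus leaves a forest with at most $\varphi$ trees and maximum degree at most $D+1$.

### C. Necessity of the Ingredients

*Theorem 4.2:* The following hold for arbitrary classifiers.

1) (No Spillover) Let $\alpha=0$ and $g_i\le c_i$ for all $i$. For every pure equilibrium, there is an equilibrium with the same acceptance probabilities in which nobody improves.

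2) (No Withdrawal) Let $\alpha D<1$, and let all agents have costs $c>g>0$. There is $\delta_0>0$, depending only on $H,D,\alpha,\tau,c,g$, such that for every classifier and every agent $i$, some endowments with $\max_jk_j\le1/2$ have the following property. There is no network $G$ such that, with $G$ held fixed, the verified actions form a Nash equilibrium and $i$ is accepted with probability at least $1-\delta_0$.

3) (Side Payments) Suppose that at every profile satisfying Assumption 1, the classifier has a pure equilibrium from which the $N$ agents cannot jointly raise their total utility. Then its worst-case error is at least $\big(1-\varepsilon(1+\alpha D)\tau\big)N/2$.

Part 1 and Theorem 3.2 show a discontinuity at $\alpha=0$. Peers who merely observe one another cannot guarantee improvement, whereas any positive spillover can. Part 2 concerns the timing and the parameter range of [1]. It shows that our change of timing is needed once gaming is allowed, even if the network is chosen with full knowledge of the profile. Part 3 says that when gaming is nearly free, resisting coalitions that can pay one another leaves essentially the accuracy of a coin toss.

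These results have limits. Mentors must observe their juniors' attributes exactly. A mentor's loss from keeping a junior who falls short by $\Delta$ is at most $\delta\alpha\Delta$, so a larger bribe or personal attachment would overturn that mentor's decision. Theorem 3.4 does not cover nearly indifferent agents or coalitions that commit to lotteries. When $\varphi>1$, we do not know the minimax error of classifiers that are not local.

## APPENDIX

### A. Proof of Lemma 3.1

An agent with a link outside $T$ is accepted with probability $0$, and obtains a positive probability by dropping all its links. So stable networks lie in $T$.

Within $T$, the degree cap never prevents adding a missing link of $T$. Consider adding the link between a non-root $j$ and its mentor $i$. It raises $f_j$ by more than $(1-\delta)-\delta>0$. It leaves $L_i$ unchanged and changes $s_i$ by $\alpha(y_j-\tau)$. So $i$ strictly gains if $y_j>\tau$, is indifferent if $y_j=\tau$, and strictly loses if $y_j<\tau$. This gives the description of stable networks.

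These comparisons hold whichever other links of $T$ are present. Hence $\nu$, which names at most $D$ agents, selects an optimal subset of the links on offer. When all use $\nu$, nobody gains by dropping links. A missing link either lies outside $T$ or joins a mentor to an unqualified junior, so it would harm an endpoint. ∎

### B. Proof of Theorem 3.2

Fix a non-root $i$. For given actions of the others, put $w:=\alpha\sum_{j\in J_i}(y_j-\tau)^+$. By Lemma 3.1, the juniors contribute exactly $w$ to $s_i$ in any stable network, whatever $i$ does. So the payoff of $i$ from the action $(a,b)$ is $U_{L_i}(a,b)$, where

$$U_L(a,b):=(1-\delta)L+\delta\sigma\big(x_i+a+b+\alpha L(y_{m(i)}-\tau)+w\big)-c_ia-g_ib.$$

Note that $U_1-U_0>1-2\delta>0$. Let $\bar U(a,b)$ be $U_L(a,b)$ with $L=\mathbf 1_{\{x_i+a\ge\tau\}}$. By Lemma 3.1, the payoff equals $\bar U(a,b)$ unless $x_i+a=\tau$ and $L_i=0$, in which case it is strictly smaller.

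If $x_i+a=\tau$, then for every $t>0$ the action $(a+t,b)$ yields at least $\bar U(a,b)-c_it$. So the equilibrium payoff of $i$ is at least $\sup_{a,b}\mathbb E\,\bar U(a,b)$, where the expectation is over the others' actions. It follows that, almost surely, the payoff equals $\bar U$ and the action of $i$ maximizes $\mathbb E\,\bar U$. The first of these facts is part 1.

The remaining comparisons hold for all actions of the others. Let $a^\circ:=(\tau-x_i)^+$. Then $\bar U(a^\circ,0)>1-\delta-k_i$, while $\bar U<\delta$ for every action that leaves $i$ unqualified. So $i$ qualifies if $k_i\le1-2\delta$. Also $\bar U<1-k_i$ for every action that makes $i$ qualified, while $\bar U(0,0)>0$. So $i$ does not qualify if $k_i\ge1$. This is part 2.

Now let $\delta<\min\{c_i,g_i\}$. Since $\sigma$ is 1-Lipschitz, $U_0$ and $U_1$ are strictly decreasing in $a$ and in $b$. So $(a^\circ,0)$ is the unique best action that makes $i$ qualified. If $x_i<\tau$, then $(0,0)$ is the unique best action that does not. This is part 3. For the same reason, $(0,0)$ is a root's unique best action.

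For existence, let all agents use $\nu$. By Lemma 3.1 this is a stable Nash equilibrium after every action profile, and it gives each non-root exactly $\bar U$. Restrict each non-root to $\{(0,0),(a^\circ,0)\}$ and each root to $(0,0)$. This finite game has a mixed Nash equilibrium. It remains one in the full game, because every omitted action is dominated by a retained one. ∎

### C. Proof of Corollary 3.3

Consider a non-root whose type lies outside the event defining $\eta(\delta)$. By Theorem 3.2 it takes its verified action, and its acceptance probability is within $\delta$ of the benchmark's. So the accuracy on this agent falls by at most $\delta$. On any other agent it falls by at most $1$. Finally, there are fewer than $N$ links. ∎

### D. Proof of Theorem 3.4

By (5) and Assumption 1, each agent has $k_i\le1-2\delta$ or $k_i>1$, and $\delta<\min\{c_i,g_i\}$. So Theorem 3.2 determines the outcome, and its proof shows that these actions and $\nu$ form an equilibrium. Mark the quantities in this equilibrium by a star. Every $u_i^*$ is positive, and a non-root with $k_i<1$ has

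$$u_i^*>1-\delta-k_i\ge\mu-\delta>\delta. \tag{7}$$

Let a coalition $S$ deviate so that $u_i\ge u_i^*$ for all $i\in S$. We show that equality holds throughout. A link outside $T$ would have both endpoints in $S$ and would give them utility at most $0$. Hence $G\subseteq T$.

Call a non-root $j$ *falsely certified* if $L_j=1$ and $y_j<\tau$. Its mentor is then in $S$, since $\nu$ does not name unqualified juniors. Let $W$ be the set of agents that are not falsely certified and have no falsely certified ancestor. It contains every root, and the mentor of each of its non-root members.

*Step 1: $y_i\ge y_i^*$ on $W$, and $L_i=L_i^*$ on $W\cap S$.* Agents outside $S$ do not change their actions, and roots have $y_i\ge x_i=y_i^*$. So let $i\in W\cap S$ be a non-root.

If $k_i<1$, then $L_i=0$ would give $u_i<\delta$, contrary to (7). Thus $L_i=1=L_i^*$. Since $i$ is not falsely certified, $y_i\ge\max\{x_i,\tau\}=y_i^*$.

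If $k_i>1$, then $L_i=1$ would imply $y_i\ge\tau$, and so $u_i<1-k_i<0$. Thus $L_i=0=L_i^*$ and $y_i\ge x_i=y_i^*$.

*Step 2: a bound on gains.* For $i\in W$ put $d_i:=y_i-y_i^*\ge0$, and let $d:=\max_{i\in W}d_i$. Fix $i\in W\cap S$, and compare the terms of the sum in (3) with their equilibrium values.

- The link to the mentor is unchanged and the mentor lies in $W$. So the mentor's term, if any, rises by at most $d$.
- A junior $j\in W$ contributes $L_j(y_j-\tau)\le(y_j^*-\tau)^++d$, and it contributed $(y_j^*-\tau)^+$ in equilibrium.
- A junior $j\notin W$ is falsely certified, because $i\in W$. Its term is negative, and so has strictly fallen.

There are at most $D$ terms, so $s_i-s_i^*\le d_i+b_i+\alpha Dd$. Since $L_i=L_i^*$ and $\sigma$ is strictly increasing and 1-Lipschitz,

$$0\le u_i-u_i^*\le\delta(d_i+b_i+\alpha Dd)-\varepsilon(d_i+b_i). \tag{8}$$

The second inequality is strict if $i$ has a falsely certified junior.

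*Step 3: conclusion.* Suppose $d>0$. An agent attaining $d$ has changed its action, so it lies in $W\cap S$. For this agent the right side of (8) is at most $\big(\delta(1+\alpha D)-\varepsilon\big)d<0$, a contradiction. Hence $d=0$.

For every $i\in W\cap S$, the right side of (8) is now $(\delta-\varepsilon)b_i\le0$. So $u_i=u_i^*$, and $i$ has no falsely certified junior. If any agent were falsely certified, one of least depth would have its mentor in $W\cap S$, which we have just excluded. Therefore $W=[N]$, and $u_i=u_i^*$ for all $i\in S$. ∎

### E. Proof of Theorem 4.1

*Upper bound in (6).* Take any $\delta$ satisfying (5). The mentoring classifier is local, and it is collusion-proof by Theorem 3.4. In every equilibrium it errs with probability less than $\delta$ on each non-root, by Theorem 3.2, and less than $(1+\delta)/2$ on each root. So $V\le\varphi/2+N\delta$. Let $\delta\to0$.

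*Lower bound in (6).* Let $f$ be local and collusion-proof, and let $\lambda\ge\varepsilon$. Consider two profiles, each with identical agents:

- the *high* profile, with $x_i=\tau$, $g_i=\lambda$ and $c_i=2\lambda$;
- the *low* profile, with $x_i=0$, $g_i=\varepsilon$ and $c_i=\max\{2\varepsilon,2/\tau\}$.

Both satisfy Assumption 1. Fix a collusion-proof equilibrium at each, marked by the superscripts $h$ and $\ell$.

An agent can secure utility at least $0$ by doing nothing, so nobody spends more than $1$. In the low equilibrium, therefore, nobody is qualified. In the high equilibrium everybody is qualified and $a_i,b_i\le1/\lambda$, so

$$0\le z_i^h\le B:=(1+\alpha D)(\tau+1/\lambda)+1/\lambda.$$

Let $C$ be a component of $G^h$. At the low profile, let each $i\in C$ choose $a_i=0$ and $b_i=z_i^h$, and name exactly its neighbors in $G^h$. Whatever the others do, $C$ is then a component with the same links as in $G^h$. Its members have attribute $0$, so their features are $z_i^h$. By locality, each $i\in C$ obtains at least $p_i^h-\varepsilon B$.

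The low equilibrium is collusion-proof, so some $i\in C$ has $p_i^\ell\ge u_i^\ell\ge p_i^h-\varepsilon B$. Equivalently,

$$(1-p_i^h)+p_i^\ell\ge1-\varepsilon B. \tag{9}$$

The left side is the sum of the errors on $i$ at the two profiles. Since $G^h$ has at least $\varphi$ components,

$$\mathrm{Err}^h+\mathrm{Err}^\ell\ge\varphi(1-\varepsilon B).$$

So the worst-case error is at least $\varphi(1-\varepsilon B)/2$. Let $\lambda\to\infty$.

*Part 2.* Suppose every member of a component $C$ of the equilibrium network improves, and put $t:=\min_{i\in C}a_i>0$. Let each $i\in C$ lower $a_i$ by $t$, raise $b_i$ by $t(1+\alpha|\mathscr N_i|)$, and name exactly its equilibrium neighbors. By (2), the component and its features are unchanged, and hence so are its decisions. Each member saves at least $t\big(c_i-(1+\alpha D)g_i\big)>0$, a contradiction.

So each of the at least $\varphi$ components contains an agent who does not improve. Attainment follows from Theorem 3.4.

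*Part 3.* Use both deviations with $[N]$ in place of $C$. They reproduce all of $(z,G)$, so locality is not needed. Each argument then yields at least one agent with the stated property. ∎

### F. Proof of Theorem 4.2

*Part 1.* Let $(a_i,b_i)_{i}$ be the equilibrium actions. Let $\psi_i$ send the action $(0,a_i+b_i)$ to $(a_i,b_i)$ and fix every other action. In the new strategy profile, agent $i$ plays $(0,a_i+b_i)$. After any action profile $\omega$, the agents choose the names that they originally chose after $\psi(\omega)$.

Since $\alpha=0$, the map $\psi$ preserves features. The naming games after $\omega$ and $\psi(\omega)$ therefore differ only by sunk costs, so the names remain a Nash equilibrium with a stable network. On the new path, acceptance probabilities are unchanged and costs are weakly lower. A unilateral change of action yields exactly what that action yielded against the original strategies, so it is not profitable.

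*Part 2.* Let $\mathscr G$ be the set of networks and $n:=|\mathscr G|$. For $G\in\mathscr G$ with 0–1 adjacency matrix $A_G$, the matrix $I+\alpha A_G$ is symmetric with eigenvalues at least $1-\alpha D>0$. Its inverse $M^G$ therefore has entries of absolute value at most $\rho:=1/(1-\alpha D)$. With $e_i$ the $i$-th unit vector, the Cauchy–Schwarz inequality gives

$$1\le\big(e_i^TM^Ge_i\big)\big(e_i^T(I+\alpha A_G)e_i\big)=M^G_{ii}.$$

Define

$$v^G:=M^Ge_i-M^G_{ii}e_i,\qquad \Delta:=\min\Big\{\tau,\frac1{2c}\Big\},\qquad h:=\frac{\Delta}{n^2\rho},\qquad \delta_0:=\frac{h(c-g)}2.$$

Let $x_i^0:=\tau-\Delta$ and $x_j^0:=\tau+\Delta$ for $j\ne i$. For $t\in\{0,\dots,n\}^{\mathscr G}$, consider the endowments

$$x(t):=x^0+h\sum_{G\in\mathscr G}t_Gv^G.$$

Since $v_i^G=0$, we have $x_i(t)=\tau-\Delta$. Every other coordinate moves by at most $hn^2\rho=\Delta$, so $x_j(t)\ge\tau$. Thus $k_i\le1/2$ and $k_j=0$ for $j\neq i$. Under the verified actions, $i$ improves by $\Delta$ and nobody else acts, giving attributes $y(t):=x(t)+\Delta e_i$.

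Suppose that each $x(t)$ admits a network $G(t)$ of the kind excluded in the statement. Some network $G$ is used for at least $(n+1)^n/n>(n+1)^{n-1}$ values of $t$. Two of these values, $t$ and $t'$, must agree in every coordinate except the one indexed by $G$. Say $t'_G>t_G$, and put $r:=h(t'_G-t_G)\in[h,nh]$. Then $y(t')=y(t)+rv^G$.

At $x(t)$, let agent $i$ lower its improvement by $rM_{ii}^G\le\Delta$ and game by $r$. The feature vector becomes

$$(I+\alpha A_G)\big(y(t)-rM_{ii}^Ge_i\big)+re_i=(I+\alpha A_G)\big(y(t)+rv^G\big)=(I+\alpha A_G)\,y(t').$$

The classifier sees exactly what it sees under the verified actions at $x(t')$. So it accepts $i$ with probability at least $1-\delta_0$, and $i$ loses at most $\delta_0$ in acceptance probability. But $i$ saves $r(cM_{ii}^G-g)\ge h(c-g)=2\delta_0$ in cost. This contradicts the Nash property at $x(t)$.

*Part 3.* Take such equilibria at the high and low profiles of Appendix E, and let all $N$ agents make the deviation used there. Their total utility does not rise, so

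$$\sum_ip_i^\ell\ge\sum_iu_i^\ell\ge\sum_i\big(p_i^h-\varepsilon B\big).$$

Hence $\mathrm{Err}^h+\mathrm{Err}^\ell\ge N(1-\varepsilon B)$. Let $\lambda\to\infty$. ∎
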